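# Universal Plans for Subspace Robust Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional subspace robust Wasserstein distance charges a transport plan the sum of the $k$ largest eigenvalues of its displacement matrix. The dimension $k$ is rarely known, and each value has its own optimal plans. We ask how well a single plan can do for all $k$ at once. For arbitrary measures on $\mathbb R^d$, we show that the best factor that can be guaranteed on squared costs is exactly $(1+\sqrt d)/2$. This order is already reached between a Gaussian and an arbitrarily small smooth perturbation of it. Between two Gaussians, in contrast, we prove that one plan is optimal for all $k$ up to an absolute constant, whatever the dimension and the covariances. The same argument shows that one orthogonal matrix solves the Procrustes problem up to a constant in every unitarily invariant norm. The usual optimal plan does not have this property: the Brenier map between Gaussians loses a factor of order $\log(ed/k)$ in the worst case, and no linear map chosen differentiably in the covariances does better.

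## 1 Introduction

Optimal transport (OT) provides both a distance between two measures and a plan that matches them. Applications such as interpolation or alignment use the plan. In high dimension, both objects are sensitive to noise spread over many directions. Paty & Cuturi (2019) address this by replacing the trace of the displacement matrix of a plan with the sum of its $k$ largest eigenvalues. This gives the subspace robust Wasserstein (SRW) distances $\mathcal S_1\le\dots\le\mathcal S_d=\mathcal W$, and they suggest choosing $k$ by solving all $d$ problems and looking for an elbow.

Later work on the computation and estimation of these distances, or of their projection robust counterparts, treats one $k$ at a time (Niles-Weed & Rigollet, 2019; Lin et al., 2020; Vasan, 2025). Peyré (2026) allows a more general matrix norm, which is again fixed in advance. We ask whether the choice has to be made at all: *is there one plan that is nearly optimal for every $k$?*

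**Simultaneous optimality** Solutions that are good for all symmetric norms have been studied in scheduling and resource allocation (Azar et al., 2004; Goel & Meyerson, 2006). For Gaussian measures, our question is tied to the orthogonal Procrustes problem: given matrices $A$ and $B$, find an orthogonal $U$ that makes $A-UB$ small. The least-squares solution is explicit (Schönemann, 1966). When $B=I$ it is optimal in every unitarily invariant norm (Fan & Hoffman, 1955), but in general the optimum depends on the norm (Cape, 2020).

The best simultaneous guarantee we know of comes from aligning the polar decompositions of $A$ and $B$. It loses the Lipschitz constant of the matrix absolute value, which is of order $\log d$ (Davies, 1988). To remove the logarithm we use a phenomenon found by Kaftal et al. (1992) and Pisier (1992): the distance from a matrix to the triangular matrices can be nearly attained in two Schatten norms at once.

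**Contributions** We first compute the exact worst-case price of not knowing $k$, over any range of values (Theorem 1). Smoothness and strong log-concavity do not reduce its order. Our main result is that this price is bounded by an absolute constant for Gaussian measures, and more generally within any elliptical family (Theorem 2). Finally, we determine the worst-case loss of the Brenier map between Gaussians, and show that every differentiable rule loses as much (Theorem 3). Along the way, we prove that SRW problems have optimal Monge maps whenever the source has a density.

**Paper structure** Notation and classical tools are collected in §2. We define universal plans and study general measures in §3, then turn to Gaussians in §4. In §5 we discuss how universal plans can, and cannot, be computed. Proofs not given in the text are in the appendix.

## 2 Background on Subspace Robust Transport

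We write $[d]=\{1,\dots,d\}$, $|\cdot|$ for the Euclidean norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The letters $c,C$ denote positive absolute constants. All measures are probability measures with a finite second moment.

**SRW distances** For a coupling $\pi\in\Pi(\mu,\nu)$ of two measures on $\mathbb R^d$, let
$$V_\pi=\int (x-y)(x-y)^T\,d\pi(x,y),\qquad \mathcal C_k(\pi)=\Big(\sum_{l\le k}\lambda_l(V_\pi)\Big)^{1/2},$$
with eigenvalues in decreasing order. The SRW distance is $\mathcal S_k(\mu,\nu)=\min_\pi\mathcal C_k(\pi)$. The set of all matrices $V_\pi$ is convex and compact.

For $V\succeq0$ and real $t\in[0,d]$, put
$$F_t(V)=\max\{\langle\Omega,V\rangle:\ 0\preceq\Omega\preceq I,\ \operatorname{tr}\Omega=t\}.$$
This is the piecewise linear interpolation of $k\mapsto\sum_{l\le k}\lambda_l(V)$. It is convex in $V$, and concave and nondecreasing in $t$. Couplings of image measures lift to couplings of the original measures, so for $\Omega\succeq0$,
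$$\min_\pi\langle\Omega,V_\pi\rangle=\mathcal W^2(\Omega^{1/2}_\#\mu,\Omega^{1/2}_\#\nu).\tag{1}$$
If $\mu$ has a density, the $\mathcal W$-optimal plan is unique and induced by a map (Brenier, 1991). Between nondegenerate centered Gaussians, this map is a positive definite matrix.

**Matrix norms** Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$, padded with zeros. We write $\|X\|_p$ for the Schatten norms and $\|X\|_{k,p}=(\sum_{l\le k}s_l(X)^p)^{1/p}$. We use three standard facts (Bhatia, 1997).

First, by Fan's dominance theorem, if $\|X\|_{k,1}\le\|Y\|_{k,1}$ for all $k$, the same inequality holds for every unitarily invariant norm. Second,
$$\|X\|_{k,1}=\min\{\|X'\|_1+k\|X''\|_\infty:\ X=X'+X''\}.\tag{2}$$
Third, if $\Gamma_{ij}=\langle f_i,g_j\rangle$ for vectors of a Hilbert space, the entrywise product satisfies
$$\|\Gamma\circ X\|\le\max_i|f_i|\,\max_j|g_j|\,\|X\|\tag{3}$$
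for the operator and trace norms, and hence for every $\|\cdot\|_{k,1}$.

Let $\mathcal T$ be the algebra of upper triangular matrices, and let $\Delta$ be the projection onto $\mathcal T$ that erases the entries below the diagonal. For real or complex matrices of any size (Gohberg & Krein, 1970),
$$\|\Delta X\|_p\le Cp\,\|X\|_p,\qquad 2\le p<\infty.\tag{4}$$

## 3 Universal Plans

**Definition 1.** *A plan $\pi\in\Pi(\mu,\nu)$ is $\rho$-universal if $\mathcal C_k(\pi)\le\rho\,\mathcal S_k(\mu,\nu)$ for all $k\in[d]$. For $\mu\ne\nu$, we write $\rho(\mu,\nu)$ for the smallest $\rho$ such that a $\rho$-universal plan exists.*

**Remark 1.** The comparisons between the $\mathcal S_k$ proved by Paty & Cuturi (2019) imply that a $\mathcal W$-optimal plan is $\sqrt d$-universal. They also imply that an optimal plan for $k=\lceil\sqrt d\rceil$ is $O(d^{1/4})$-universal.

The second order cannot be improved, and the optimal constant has a closed form.

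**Theorem 1.** *Let $k_0\le k_1$ be in $[d]$. For any $\mu,\nu$ there is $\pi\in\Pi(\mu,\nu)$ such that*
$$\mathcal C_k^2(\pi)\le\frac{1+\sqrt{k_1/k_0}}2\,\mathcal S_k^2(\mu,\nu)\qquad\text{for all }k_0\le k\le k_1.$$
*The constant is optimal, already for uniform measures on $2d$ points. In particular,*
$$\max_{\mu\neq\nu}\rho(\mu,\nu)^2=\frac{1+\sqrt d}2.$$

**Regular measures.** The extremal measures are discrete, so one could hope that regularity removes the obstruction. It does not.

**Proposition 1.** *For every $d\ge2$ and $\eta>0$, there is a measure $\nu$ with a smooth density $e^{-\Phi}$ such that $(1-\eta)I\preceq\nabla^2\Phi\preceq(1+\eta)I$ and $\rho(\mathcal N(0,I),\nu)\ge c\,d^{1/4}$.*

**Monge maps.** A density does allow us to replace plans by maps at no cost.

**Proposition 2.** *If $\mu$ has a density, then for every $\pi\in\Pi(\mu,\nu)$ there is a plan $\pi'\in\Pi(\mu,\nu)$, induced by a map, with $V_{\pi'}\preceq V_\pi$. In particular, $\rho(\mu,\nu)$ and each $\mathcal S_k(\mu,\nu)$ are attained by maps.*

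The proof considers couplings with an extremal cross-covariance, as Bosc & Galichon (2014) do. It builds the map one subspace at a time, in the spirit of Muzellec & Cuturi (2019).

## 4 Universal Plans between Gaussians

Fix $A,B\in\mathbb R^{m\times d}$, and let $\mu_A=\mathcal N(0,A^TA)$ and $\mu_B=\mathcal N(0,B^TB)$. If $g$ is a standard Gaussian vector and $U\in O(m)$, the law of $(A^Tg,B^TU^Tg)$ couples $\mu_A$ and $\mu_B$. Its displacement matrix is
$$V_U=(A-UB)^T(A-UB).$$

**Reduction to a linear equation.** The displacement matrices available between Gaussians can be read from one-dimensional marginals.

**Lemma 1.** *Let $Q\succeq0$. There is $\pi\in\Pi(\mu_A,\mu_B)$ with $V_\pi\preceq Q$ if and only if $(|Au|-|Bu|)^2\le u^TQu$ for all $u\in\mathbb R^d$.*

**Lemma 2.** *For every $\pi\in\Pi(\mu_A,\mu_B)$ there is $U\in O(m)$ with $V_U\preceq2V_\pi$.*

These lemmas let us linearize the problem, however far apart the two measures are. Put $M=(2A^TA+2B^TB)^{1/2}$ and $H=2(A^TA-B^TB)$. After restricting to $(\ker A\cap\ker B)^\perp$, we may assume that $M$ is invertible. Consider the equation
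$$MX+X^TM=H,\qquad X\in\mathbb R^{d\times d}.\tag{5}$$

**Lemma 3.** *(i) If $\pi$ couples any two centered measures with covariances $A^TA$ and $B^TB$, then (5) has a solution with $X^TX\preceq V_\pi$.*

*(ii) For every solution $X$ of (5), there is $U\in O(m)$ with $V_U\preceq4X^TX$.*

**Triangular completions.** When the eigenvalues of $M$ are widely separated, (5) essentially prescribes the upper triangle of $X$ in an eigenbasis of $M$, and leaves the rest free. Call $Z$ a *completion* of $L\in\mathcal T$ if $\Delta Z=L$, and let $q_p(L)$ be the smallest Schatten $p$-norm of a completion.

**Lemma 4.** *Every $L\in\mathcal T$ has a completion $Z$ with $\|Z\|_1\le3q_1(L)$ and $\|Z\|_\infty\le3q_\infty(L)$.*

Up to the value of the constant, this is a theorem of Pisier (1992). We give a short proof, based like the earlier ones on triangular factorization. To pass from two norms to all of them, we use the summation argument behind the strong fundamental lemma of interpolation theory (Cwikel et al., 1990; Brudnyi & Krugljak, 1991).

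**Lemma 5.** *Every $L\in\mathcal T$ has a completion $Z$ such that $\|Z\|_{k,1}\le18\|Z'\|_{k,1}$ for all $k$ and all completions $Z'$ of $L$.*

The next lemma transfers this to (5), with no assumption on the spectrum of $M$.

**Lemma 6.** *Equation (5) has a solution $X$ such that $\|X\|_{k,1}\le74\|X'\|_{k,1}$ for all $k$ and all solutions $X'$.*

**A dimension-free bound.** We can now prove our main result.

**Theorem 2.** *For any $A,B\in\mathbb R^{m\times d}$ there is $U\in O(m)$ with the following two properties.*

*(i) For every unitarily invariant norm,*
$$\|A-UB\|\le150\min_{U'\in O(m)}\|A-U'B\|.$$

*(ii) Let $\xi$ have an $O(m)$-invariant law with identity covariance, and let $a,b\in\mathbb R^d$. The law $\pi^\star$ of $(a+A^T\xi,\ b+B^TU^T\xi)$ is a $150$-universal plan between the laws of $a+A^T\xi$ and $b+B^T\xi$.*

*In particular, any two Gaussian measures, in any dimension, admit a $150$-universal plan.*

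*Proof.* Take $X$ from Lemma 6, and then $U$ from Lemma 3(ii). Let $\pi^0$ couple two centered measures with covariances $A^TA$ and $B^TB$, and let $X'$ be the solution it provides through Lemma 3(i). For all $k$,
$$\|A-UB\|_{k,1}\le2\|X\|_{k,1}\le148\|X'\|_{k,1}\le148\,\|V_{\pi^0}^{1/2}\|_{k,1}.\tag{6}$$
Choosing $\pi^0$ with $V_{\pi^0}=V_{U'}$ and applying Fan's theorem gives (i).

For (ii), $\pi^\star$ has the right marginals by invariance. Let $\pi$ be any other plan and $\pi^0$ its centered version, so that $V_\pi=(a-b)(a-b)^T+V_{\pi^0}$. By (6) and Fan's theorem,
$$\mathcal C_k^2(\pi^\star)\le|a-b|^2+\|A-UB\|_{k,2}^2\le|a-b|^2+148^2\,\mathcal C_k^2(\pi^0)\le(1+148^2)\,\mathcal C_k^2(\pi).\qquad\square$$

## 5 Computation

### 5.1 A Convex Formulation

Once the values $\mathcal S_k=\mathcal S_k(\mu,\nu)$ are known, the best universal plan solves a saddle point problem of the same form as SRW. Only the constraint on $\Omega$ changes.

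**Proposition 3.** *For $\mu\ne\nu$, put $\mathcal S_0=0$ and*
$$\mathcal K=\Big\{\Omega\succeq0:\ \sum_{l=1}^d(\mathcal S_l^2-\mathcal S_{l-1}^2)\lambda_l(\Omega)\le1\Big\}.$$
*This set is convex and compact, and*
$$\rho(\mu,\nu)^2=\min_\pi\max_{\Omega\in\mathcal K}\langle\Omega,V_\pi\rangle=\max_{\Omega\in\mathcal K}\mathcal W^2(\Omega^{1/2}_\#\mu,\Omega^{1/2}_\#\nu).$$

For discrete measures this is a semidefinite program in $\pi$. For Gaussians it is a semidefinite program in the cross-covariance, by the reduction in (Peyré, 2026, Proposition D.1).

### 5.2 Limits of Explicit Formulas

One would prefer an explicit formula for Gaussians. A *rule* assigns to positive definite matrices $\Sigma,\Sigma'$ a matrix $T=T(\Sigma,\Sigma')$ with $T\Sigma T^T=\Sigma'$, and hence a plan between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$. We call the rule *regular* if $T(\Sigma,\Sigma)=I$ and $T(\Sigma,\cdot)$ is differentiable at $\Sigma$, for every $\Sigma$. The Brenier map, the Knothe map and $\Sigma'^{1/2}\Sigma^{-1/2}$ are all regular.

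**Theorem 3.** *Let $k\in[d]$.*

*(i) The $\mathcal W$-optimal plan $\pi$ between nondegenerate centered Gaussians $\mu,\nu$ satisfies*
$$\mathcal C_k(\pi)\le C\log(ed/k)\,\mathcal S_k(\mu,\nu).$$

*(ii) If the plans of a regular rule satisfy $\mathcal C_k\le\rho\,\mathcal S_k$ for all $\Sigma,\Sigma'$, then $\rho\ge c\log(ed/k)$.*

The Brenier map is thus optimal among regular rules up to a constant, and no regular rule achieves the dimension-free bound of Theorem 2. Since a $1$-universal plan must be $\mathcal W$-optimal, the constant in Theorem 2(ii) cannot be replaced by $1$.

## 6 Conclusion

We have determined the cost of transporting without choosing the dimension $k$. In the worst case, it is a factor $(1+\sqrt d)/2$ on squared costs. Within an elliptical family it is bounded independently of the dimension, although no regular rule achieves this. We have not tried to optimize the constant $150$. Finding its best value remains open, as does identifying other families of measures with a dimension-free bound.

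## References

Azar, Y., Epstein, L., Richter, Y., and Woeginger, G. All-norm approximation algorithms. *J. Algorithms*, 52, 2004.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Bosc, D. and Galichon, A. Extreme dependence for multivariate data. *Quant. Finance*, 14, 2014.

Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

Brudnyi, Yu. and Krugljak, N. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.

Cape, J. Orthogonal Procrustes and norm-dependent optimality. *Electron. J. Linear Algebra*, 36, 2020.

Cuesta-Albertos, J. A., Matrán, C., and Tuero-Díaz, A. On lower bounds for the $L^2$-Wasserstein metric in a Hilbert space. *J. Theoret. Probab.*, 9, 1996.

Cwikel, M., Jawerth, B., and Milman, M. On the fundamental lemma of interpolation theory. *J. Approx. Theory*, 60, 1990.

Davies, E. B. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 37, 1988.

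Fan, K. and Hoffman, A. J. Some metric inequalities in the space of matrices. *Proc. Amer. Math. Soc.*, 6, 1955.

Fuchs, C. A. and Caves, C. M. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 3, 1995.

Goel, A. and Meyerson, A. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

Gohberg, I. and Krein, M. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

Kaftal, V., Larson, D., and Weiss, G. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.*, 107, 1992.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

Lin, T., Fan, C., Ho, N., Cuturi, M., and Jordan, M. I. Projection robust Wasserstein distance and Riemannian optimization. *NeurIPS*, 2020.

Moser, J. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

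Muzellec, B. and Cuturi, M. Subspace detours: building transport plans that are optimal on subspace projections. *NeurIPS*, 2019.

Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

Paty, F.-P. and Cuturi, M. Subspace robust Wasserstein distances. *ICML*, 2019.

Peyré, G. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891, 2026.

Pisier, G. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.*, 155, 1992.

Rudin, W. Projections on invariant subspaces. *Proc. Amer. Math. Soc.*, 13, 1962.

Schönemann, P. H. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 31, 1966.

Vasan, D. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

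## A Proofs

**Proof of Theorem 1.** We may assume $k_0<k_1$. Put $r=\sqrt{k_1/k_0}$ and $\kappa=(1+r)/2$. By the minimax theorem, it suffices to show that for every probability vector $w$ on $\{k_0,\dots,k_1\}$,
$$\min_\pi\sum_kw_kF_k(V_\pi)\le\kappa\sum_kw_k\mathcal S_k^2.$$
Let $t=\sum_k kw_k$ and $F=\min_\pi F_t(V_\pi)$. By concavity in $t$, the left side is at most $F$. Concavity and monotonicity also give $\mathcal S_k^2\ge F\min(k,t)/t$. The function $k\mapsto\min(k,t)$ lies above its chord on $[k_0,k_1]$, so
$$\kappa\sum_kw_k\min(k,t)\ge\kappa\Big(k_0+\frac{(t-k_0)^2}{k_1-k_0}\Big)=t+\frac{(t-rk_0)^2}{2(r-1)k_0}\ge t.$$
This proves the upper bound.

For optimality, let $u=(1,\dots,1)/\sqrt d$, $\alpha=\sqrt{k_0k_1}$, $v=\sqrt{\alpha/d}\,u$ and $z_j=jRu$ with $R$ large. Let $\mu$ be uniform on the points $z_j$ and $z_j+v+e_j$, and $\nu$ uniform on the points $z_j+v$ and $z_j+e_j$, for $j\in[d]$. Matching along $\pm e_j$ gives $V_\pi=I/d$, and matching along $\pm v$ gives $V_\pi=vv^T$. Hence $\mathcal S_{k_0}^2\le k_0/d$ and $\mathcal S_{k_1}^2\le\alpha/d$.

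The matrix $\Omega_k=uu^T+\frac{k-1}{d-1}(I-uu^T)$ is admissible in the definition of $F_k$, and its diagonal entries equal $k/d$. Put $\Omega=\frac d2(\Omega_{k_0}/k_0+\Omega_{k_1}/\alpha)$. Then $z^T\Omega z=\kappa$ for $z=\pm v$ and for $z=\pm e_j$. Every other displacement between the two supports joins points with different indices $j$, and satisfies $z^T\Omega z\ge\kappa$ when $R$ is large. Therefore every plan satisfies
$$\frac12\Big(\frac{\mathcal C_{k_0}^2(\pi)}{\mathcal S_{k_0}^2}+\frac{\mathcal C_{k_1}^2(\pi)}{\mathcal S_{k_1}^2}\Big)\ge\langle\Omega,V_\pi\rangle\ge\kappa.\qquad\square$$

**Proof of Proposition 1.** Let $\gamma=\mathcal N(0,I)$. Norms of functions are taken in $L^2(\gamma)$. Fix a nonzero even $\chi\in C_c^\infty(\mathbb R)$. For $\tau\ge1$, put
$$h_\tau(s)=\tau^{-1}\chi(s)\sin(\tau s),\qquad\varphi_\tau(s)=s\,h_\tau(s)-h_\tau'(s).$$
Both functions have Gaussian mean zero. Moreover $\|h_\tau\|\le C/\tau$, $\|\varphi_\tau'\|\le C\tau$ and $c\le\|\varphi_\tau\|\le C$. The last bounds hold because $\|\varphi_\tau\|$ is positive, continuous in $\tau$, and tends to $\|\chi\|/\sqrt2$.

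Take $\tau=d^{1/4}$ and
$$g(x)=\frac1{\sqrt{d-1}}\sum_{j\ge2}\varphi_1(x_j),\qquad f(x)=\varphi_\tau(x_1)g(x),\qquad\nu=(1+\varepsilon f)\gamma.$$
The function $f$ and its derivatives are bounded, so $\nu$ has the required form for small $\varepsilon$.

We use the flow construction of Moser (1965). Let $v$ be a bounded Lipschitz field with $\operatorname{div}(v\gamma)=-f\gamma$. The flow of $\varepsilon v/(1+t\varepsilon f)$ carries $\gamma$ to $(1+t\varepsilon f)\gamma$ at time $t$. By Jensen's inequality, its time-one map has displacement matrix $V\preceq2\varepsilon^2\int vv^Td\gamma$ as soon as $\varepsilon|f|\le1/2$. Two such fields are
$$h_\tau(x_1)g(x)\,e_1\qquad\text{and}\qquad\frac{\varphi_\tau(x_1)}{\sqrt{d-1}}\sum_{j\ge2}h_1(x_j)\,e_j.$$
The first gives $\mathcal S_d\le C\varepsilon/\tau$. The second has uncorrelated coordinates, and gives $\mathcal S_1\le C\varepsilon/\sqrt d=C\varepsilon/\tau^2$.

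Now let $\pi$ be $\rho$-universal with $\rho\le\tau$. We have $\|\partial_1f\|\le C\tau$ and $\sum_{j\ge2}\|\partial_jf\|^2\le C$. By Taylor's formula and Cauchy–Schwarz,
$$c\varepsilon\le\int\big(f(y)-f(x)\big)d\pi\le C\tau\,\mathcal C_1(\pi)+C\,\mathcal C_d(\pi)+O_d\big(\mathcal C_d^2(\pi)\big)\le\frac{C\rho\varepsilon}\tau+O_d(\varepsilon^2).$$
For small $\varepsilon$, this forces $\rho\ge c\tau$. $\square$

**Proof of Proposition 2.** Replace $\pi$ by a plan minimizing the trace among those whose matrix is $\preceq V_\pi$. Then $V_\pi$ is minimal for the order $\preceq$. Let $E$ be a subspace of maximal dimension such that $P_Ey$ is $\pi$-almost surely a function of $P_Ex$, where $P_E$ is the orthogonal projector. Suppose that $E\ne\mathbb R^d$.

Let $\pi_z$ be the law of $(P_{E^\perp}x,P_{E^\perp}y)$ given $P_Ex=z$. For almost every $z$, its first marginal has a density. Replacing the $\pi_z$ measurably by other couplings with the same marginals yields a convex family of plans in $\Pi(\mu,\nu)$. Since $P_E(x-y)$ is a function of $z$, their displacement matrices differ only in the $E^\perp\times E^\perp$ block.

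By minimality, none of these blocks is strictly below that of $\pi$. Separation gives a nonzero $\Omega\succeq0$ on $E^\perp$ such that $\pi$ minimizes $\langle\Omega,V\rangle$ within the family. By measurable selection of optimal plans (Villani, 2009, Corollary 5.22), almost every $\pi_z$ is optimal for the cost $|\Omega^{1/2}(x-y)|^2$.

Let $E'$ be the range of $\Omega$. By (1) and Brenier's theorem on $E'$, the vector $P_{E'}y$ is a function of $z$ and $P_{E'}x$. Thus $E\oplus E'$ contradicts the maximality of $E$. $\square$

**Proof of Lemma 1.** Necessity is the triangle inequality in $L^2(\pi)$.

For sufficiency we use a known identity (Fuchs & Caves, 1995; Cuesta-Albertos et al., 1996). For two centered Gaussians with standard deviations $\sigma(e)$ and $\sigma'(e)$ in direction $e$, there is an orthonormal basis $(f_i)$ such that
$$\mathcal W^2=\sum_i\big(\sigma(f_i)-\sigma'(f_i)\big)^2.$$
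Indeed, in the nondegenerate case an eigenbasis of the Brenier map works. The general case follows by approximation and compactness of $O(d)$.

Given $\Omega\succeq0$, apply this to the right side of (1) and put $u_i=\Omega^{1/2}f_i$. Then
$$\min_\pi\langle\Omega,V_\pi\rangle=\sum_i(|Au_i|-|Bu_i|)^2\le\sum_iu_i^TQu_i=\langle\Omega,Q\rangle.$$
The minimax theorem over $\{\Omega\succeq0:\operatorname{tr}\Omega=1\}$ now gives $\min_\pi\lambda_1(V_\pi-Q)\le0$. $\square$

**Proof of Lemma 2.** Realize $\pi$ as the law of $(A^Tg,B^Tg')$, where $g$ and $g'$ are each standard Gaussian. The matrix $K=\mathbb E[gg'^T]$ is a contraction. Write $K=UP$ with $U$ orthogonal and $0\preceq P\preceq I$. Since $I-P^2\succeq(I-P)^2$,
$$\begin{aligned}u^TV_\pi u&=|Au-KBu|^2+\langle(I-P^2)Bu,Bu\rangle\\&\ge|Au-KBu|^2+|(K-U)Bu|^2\ \ge\ \tfrac12|Au-UBu|^2.\qquad\square\end{aligned}$$

**Proof of Lemma 3.** (i) The matrix $X=M^{-1}\int(x+y)(x-y)^Td\pi$ solves (5). Since $\int\langle z,x+y\rangle^2d\pi\le|Mz|^2$ for all $z$, Cauchy–Schwarz gives
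$$\langle w,Xu\rangle=\int\langle M^{-1}w,x+y\rangle\langle u,x-y\rangle\,d\pi\le|w|\,(u^TV_\pi u)^{1/2}.$$

(ii) Evaluating both sides of (5) as quadratic forms at $u$, we get
$$\big||Au|^2-|Bu|^2\big|=|\langle Mu,Xu\rangle|\le\sqrt2\,(|Au|+|Bu|)\,|Xu|.$$
Apply Lemma 1 with $Q=2X^TX$, and then Lemma 2. $\square$

**Proof of Lemma 4.** Assume $L\neq0$, and put $a=q_\infty(L)$, $b=q_1(L)$ and $h=\|L\|_2$. Pairing with a matrix $Y\in\mathcal T$ does not distinguish $L$ from its completions, so
$$\langle L,Y\rangle\le\min\big(b\|Y\|_\infty,\ h\|Y\|_2,\ a\|Y\|_1\big).\tag{7}$$

Fix $Y\in\mathcal T$ with singular value decomposition $P\operatorname{diag}(s_l)Q^T$, and let $\sigma_l=\max(s_l,1)$. Cholesky factorization gives $G_1,G_2\in\mathcal T$ with positive diagonals such that
$$G_1G_1^T=P\operatorname{diag}(\sigma_l)P^T,\qquad G_2^TG_2=Q\operatorname{diag}(\sigma_l)Q^T.$$
The matrix $\Theta=G_1^{-1}YG_2^{-1}$ lies in $\mathcal T$ and has singular values $s_l/\sigma_l\le1$.

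Put $N_i=G_i-I$. Since $G_i$ is triangular, $\operatorname{tr}N_i\ge\log\det G_i=\frac12\sum_l\log\sigma_l$. Hence
$$\|N_i\|_2^2=\sum_l(\sigma_l-1)-2\operatorname{tr}N_i\le\sum_l(\sigma_l-1-\log\sigma_l)=:\omega(Y).$$
Applying (7) to the three terms of $Y=\Theta+(N_1\Theta+\Theta N_2)+N_1\Theta N_2$ yields
$$\langle L,Y\rangle\le b+2h\sqrt{\omega(Y)}+a\,\omega(Y).\tag{8}$$

We first use (8) to bound $h$. For $s\ge1$ we have $s-1-\log s\le s^2/9$. Indeed, the right side minus the left side has derivative $(2s-3)(s-3)/(9s)$, and is positive at $s=1$ and $s=3$. Thus $\omega(Y)\le\|Y\|_2^2/9$. For $Y=3L/(2a)$, inequality (8) gives
$$\frac{3h^2}{2a}\le b+\frac{h^2}a+\frac{h^2}{4a},\qquad\text{that is,}\qquad h^2\le4ab.$$
Returning to (8), we obtain for all $Y\in\mathcal T$
$$\langle L,Y\rangle\le3b+3a\,\omega(Y)\le3b+3a\sum_l(s_l(Y)-1)_+.$$

If $Y=Y'+Y''$ with $\|Y'\|_\infty\le1$, the last sum is at most $\|Y''\|_1$ by Weyl's inequality. By homogeneity,
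$$\langle L,Y\rangle\le\inf_{Y=Y'+Y''}\big(3b\|Y'\|_\infty+3a\|Y''\|_1\big),\qquad Y\in\mathcal T,$$
where $Y',Y''$ range over all matrices. The right side is the norm dual to $Z\mapsto\max\big(\|Z\|_1/(3b),\|Z\|_\infty/(3a)\big)$. A Hahn–Banach extension of $\langle L,\cdot\rangle$ from $\mathcal T$ to all matrices is therefore represented by the desired completion. $\square$

**Proof of Lemma 5.** Assume $L\ne0$. For $a\ge0$, let
$$\beta(a)=\min\{q_1(L-L'):\ L'\in\mathcal T,\ q_\infty(L')\le a\}.$$
This function is continuous and nonincreasing, and vanishes exactly when $a\ge a_0:=q_\infty(L)$.

We define a sequence $(a_n)$ and write $b_n=\beta(a_n)$. As long as $\beta(0)\ge2b_n$, let $a_{n+1}$ be the largest $a\in[0,a_n/2]$ with $\beta(a)\ge2b_n$. Since $b_1>0$, we reach an index $N$ with $\beta(0)<2b_N$, and we set $a_{N+1}=0$. By construction and continuity:

- $a_{n+1}\le a_n/2$ for $n\le N$, and $b_{n+1}\ge2b_n$ for $n<N$;
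- for each $n\le N$, either $a_{n+1}=a_n/2$ or $b_{n+1}\le2b_n$.

Let $L_n$ attain $\beta(a_n)$, so that $L_0=L$ and $L_{N+1}=0$. Then
$$q_\infty(L_n-L_{n+1})\le a_n+a_{n+1},\qquad q_1(L_n-L_{n+1})\le b_n+b_{n+1}.$$
Let $Z_n$ be the completion of $L_n-L_{n+1}$ given by Lemma 4. The sum $Z=\sum_{n=0}^NZ_n$ completes $L$, and
$$\|Z\|_{k,1}\le3\sum_{n=0}^N\min\big(b_n+b_{n+1},\ k(a_n+a_{n+1})\big).$$

Fix $k$ and a completion $Z'$. By (2), $\|Z'\|_{k,1}\ge\beta(a)+ka$ for some $a\in[0,a_0]$. Choose $j\le N$ with $a_{j+1}\le a\le a_j$. In the sum above, the terms with $n<j$ add up to at most $3b_j\le3\beta(a)$. The terms with $n>j$ add up to at most $3ka_{j+1}\le3ka$. By the second property, the term $n=j$ is at most $\max(3b_j,3ka_{j+1})$. The sum is therefore at most $6(\beta(a)+ka)$. $\square$

**Proof of Lemma 6.** After an orthogonal change of basis, $M=\operatorname{diag}(m_i)$ with $m_1\ge\dots\ge m_d>0$. For $\alpha,\beta>0$, define
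$$\Gamma^{\alpha,\beta}_{ij}=\frac{\min(m_i,m_j)^{\alpha+\beta}}{m_i^\alpha m_j^\beta}=(\alpha+\beta)\int_0^\infty\Big(\frac x{m_i}\Big)^\alpha\mathbf 1_{x\le m_i}\Big(\frac x{m_j}\Big)^\beta\mathbf 1_{x\le m_j}\frac{dx}x.$$
By (3), entrywise multiplication by $\Gamma^{\alpha,\beta}$ has norm at most $(\alpha+\beta)/(2\sqrt{\alpha\beta})$ for every $\|\cdot\|_{k,1}$.

Equation (5) reads
$$X_{ij}+\frac{m_j}{m_i}X_{ji}=(M^{-1}H)_{ij},\tag{9}$$
and by symmetry it suffices to impose it for $i\le j$. Let $Z$ be the completion of $L=\Delta(M^{-1}H)$ given by Lemma 5, and put
$$X=Z-\Gamma^{1,1}\circ Z^T+\tfrac12\,\Gamma^{2,2}\circ(M^{-1}H).$$
Let $i\le j$ and $r=m_j/m_i$. The first two terms contribute $(1-r^2)Z_{ij}=(1-r^2)H_{ij}/m_i$ to the left side of (9). The third contributes $r^2H_{ij}/m_i$. Hence $X$ is a solution.

Let $X'$ be any solution. By (9), $X'+\Gamma^{1,1}\circ X'^T$ completes $L$, so $\|Z\|_{k,1}\le36\|X'\|_{k,1}$. Also by (9),
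$$\Gamma^{2,2}\circ(M^{-1}H)=\Gamma^{2,2}\circ X'+\Gamma^{3,1}\circ X'^T.$$
Altogether, $\|X\|_{k,1}\le\big(72+\frac12(1+2/\sqrt3)\big)\|X'\|_{k,1}\le74\|X'\|_{k,1}$. $\square$

**Proof of Proposition 3.** The sequence $\mathcal S_k^2=\min_\pi F_k(V_\pi)$ is nondecreasing and concave. Its increments are thus nonnegative and nonincreasing, and the first one is positive. This makes $\mathcal K$ convex and compact.

For $\Omega\succeq0$, put $w_k=\lambda_k(\Omega)-\lambda_{k+1}(\Omega)$, with $\lambda_{d+1}=0$. The constraint defining $\mathcal K$ reads $\sum_kw_k\mathcal S_k^2\le1$, while $\langle\Omega,V\rangle\le\sum_kw_kF_k(V)$. Hence
$$\max_{\Omega\in\mathcal K}\langle\Omega,V\rangle=\max_kF_k(V)/\mathcal S_k^2,$$
the maximum being attained at a multiple of a projector onto leading eigenvectors of $V$. We conclude with the minimax theorem and (1). $\square$

**Proof of Theorem 3(i).** Let $\mu=\mathcal N(0,A^TA)$ with $A$ square, and let $T\succ0$ be the Brenier map. Then $\mathcal C_k(\pi)=\|D\|_{k,2}$ with $D=A-AT$. By Lemma 2 with $B=AT$, some orthogonal $U$ satisfies $\|A-UAT\|_{k,2}\le\sqrt2\,\mathcal S_k(\mu,\nu)$. It therefore suffices to prove, for every complex unitary $U$, that
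$$\|D\|_{k,2}\le C\log(ed/k)\,\|D'\|_{k,2},\qquad D'=A-UAT.$$
By continuity, we may assume that $\pm1$ are not eigenvalues of $U$, and that $1$ is not an eigenvalue of $T$.

Write the eigenvalues of $U$ as $e^{2\mathrm i\theta_i}$ with $0<|\theta_i|<\pi/2$. Write those of $T$ as $t_j=(1-r_j)/(1+r_j)$ with $0<|r_j|<1$. Using an eigenbasis of $U$ on the left and one of $T$ on the right, we have $D=\phi\circ D'$, where
$$\phi_{ij}=\frac{1-t_j}{1-e^{2\mathrm i\theta_i}t_j}=e^{-\mathrm i\theta_i}\big[\cos\theta_i\,\psi_{ij}+\mathrm i\,r_j\sin\theta_i\,(1-\psi_{ij})\big],\qquad\psi_{ij}=\frac1{1-\mathrm i\tan\theta_i/r_j}.$$

Split the rows and columns according to the signs of $\theta_i$ and $r_j$. On each of the four resulting blocks,
$$\psi_{ij}=1+\int_0^\infty\mathbf 1\{|\tan\theta_i|>y|r_j|\}\,\zeta'(y)\,dy,\qquad\zeta(y)=\frac1{1\mp\mathrm iy},$$
and $\int_0^\infty|\zeta'|<2$. After reordering rows and columns, each indicator is a submatrix of a triangular pattern. By (4), multiplication by $\psi$ has norm at most $Cp$ for $\|\cdot\|_p$. The other factors in $\phi$ have modulus at most $1$ and depend on a single index, so
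$$\|\phi\circ X\|_p\le Cp\|X\|_p,\qquad 2\le p<\infty.$$

Write $D'=D_1+D_2$, where $D_1$ carries the $k$ largest singular values. Then $\|D_1\|_2=\|D'\|_{k,2}$ and $\|D_2\|_\infty\le k^{-1/2}\|D'\|_{k,2}$. By Hölder's inequality,
$$\|D\|_{k,2}\le\|\phi\circ D_1\|_2+k^{\frac12-\frac1p}\|\phi\circ D_2\|_p\le C\big(1+p\,(d/k)^{1/p}\big)\|D'\|_{k,2}.$$
Take $p=2+\log(d/k)$. $\square$

**Proof of Theorem 3(ii).** For $0<\delta<1$, let $M=\operatorname{diag}(\delta,\dots,\delta^d)$, $\Sigma=M^2$ and $\mathcal LX=MX+X^TM$. Let $\dot T$ be the differential of $T(\Sigma,\cdot)$ at $\Sigma$, and define the linear map
$$R_\delta(X)=M\,\dot T(\mathcal LX)^T.$$
It vanishes on $\ker\mathcal L$. Differentiating $T\Sigma T^T=\Sigma'$ shows that $\mathcal LR_\delta=\mathcal L$.

Fix $X$ and let $\Sigma'=(M+\varepsilon X)^T(M+\varepsilon X)$. The coupling $(Mg,(M+\varepsilon X)^Tg)$ shows that $\mathcal S_k\le\varepsilon\|X\|_{k,2}$. The plan given by the rule has $\mathcal C_k=\varepsilon\|R_\delta(X)\|_{k,2}+o(\varepsilon)$. Hence $R_\delta$ has norm at most $\rho$ for $\|\cdot\|_{k,2}$, and it converges to a linear map $R$ along a sequence $\delta\to0$.

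We have $(\mathcal LX)_{ij}=\delta^i(X_{ij}+\delta^{j-i}X_{ji})$. In the limit, $\mathcal LR_\delta=\mathcal L$ gives $R(X)_{ij}=X_{ij}$ for $i\le j$. For $i<j$, the matrix $e_je_i^T-\delta^{j-i}e_ie_j^T$ lies in $\ker\mathcal L$, so $R(e_je_i^T)=0$.

Following Rudin (1962), average $X\mapsto J_1R(J_1XJ_2)J_2$ over all diagonal sign matrices $J_1,J_2$. The result multiplies the entry $(i,j)$ by $R(e_ie_j^T)_{ij}=\mathbf 1_{i\le j}$, so it equals $\Delta$. Thus $\|\Delta X\|_{k,2}\le\rho\|X\|_{k,2}$ for all $X$.

We finish with the classical example of Kwapień & Pełczyński (1970). Let $n=\lfloor d/k\rfloor$, and let $X_0$ be the $n\times n$ matrix with zero diagonal and entries $1/(j-i)$ elsewhere. Hilbert's inequality gives $\|X_0\|_\infty<4$. Testing on the constant vector gives $\|\Delta X_0\|_\infty\ge\log n-1$. Taking $X$ block diagonal with $k$ copies of $X_0$, padded with zeros, we get $\rho\ge(\log n-1)/4$. Since also $\rho\ge1$, it follows that $\rho\ge c\log(ed/k)$. $\square$
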